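# Confirmation Bias on Many Issues: The Order of the Threshold between Convergence and Oscillation in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the confirmation-bias model of Alvim, Amorim, Knight, Quintero and Valencia when agents hold beliefs on $d$ issues. An agent discounts a neighbor by the factor $1-\kappa\|v\|$. Here $v$ is the difference of their belief vectors, $\|\cdot\|$ is any norm in which $[0,1]^d$ has diameter one, and $\kappa\in[0,1]$ is the strength of the bias. Fix $\sigma\in(0,1)$ and consider the influence graphs in which every agent keeps a self-weight of at least $\sigma$. We determine, up to a factor depending only on $\sigma$, the strength below which beliefs converge on all these graphs. It is governed by one number $N\in[1,d]$, the squared 2-summing norm of the identity from $\ell_\infty^d$ to $(\mathbb R^d,\|\cdot\|)$. If $\kappa\sqrt N<2\sigma/(3-\sigma)$, beliefs converge on every such graph. If $\kappa\sqrt N$ exceeds an absolute constant, there are such graphs, of bounded in-degree, on which beliefs and Esteban–Ray polarization oscillate forever from suitable initial beliefs. For the normalized $\ell_p$ distance the threshold has order $\min\{1,d^{1/p-1/2}\}$. Thus, for $p>2$, an arbitrarily weak bias can prevent convergence once there are enough issues.

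## 1. Introduction

People in social networks discuss many issues together, and what they make of a person's view on one issue depends on that person's views on the others. A sharp disagreement about vaccines may be enough to make someone's opinion on taxes count for less. Confirmation bias therefore couples issues that have no logical connection.

Alvim et al. [AAK+23] added confirmation bias to DeGroot's model of social learning [DeG74], for beliefs about one proposition. They showed that strongly connected societies reach consensus unless every agent is radical, and they gave necessary conditions for polarization to persist. Their stated aim was to understand the outcomes that arise when it persists, and they listed multi-dimensional beliefs as future work. Later papers in this line characterize consensus for more general biases and networks [AdSKV24, PKR+26].

When closed groups disagree, consensus is impossible, and the first question is whether beliefs settle at all. Without bias they always do. One might expect a weak bias only to displace the limit. We show that this depends on how agents combine their disagreements across issues, and we determine the dependence for every norm.

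### Our approach

We keep the update of [AAK+23], replace the absolute difference of beliefs by a norm, and introduce a strength $\kappa$. To each norm we attach an *effective number of issues* $N$. For convergence, we place the beliefs in a hyperbolic ball on which the update is nonexpansive. For oscillation, we construct trees of agents that amplify a signal by a factor of order $\kappa\sqrt N$, and we connect them in a feedback loop.

### Main Contributions

Fix $\sigma\in(0,1)$, and consider graphs whose self-weights are at least $\sigma$. For every $d$ and every norm we prove the following.

1. If $\kappa\sqrt N<2\sigma/(3-\sigma)$, beliefs converge on every such graph. The limit depends on the initial beliefs only through the consensus values of the closed groups (Theorem 4.2).
2. If $\kappa\sqrt N\ge C$, for an absolute constant $C$, beliefs oscillate forever on some such graph, from an open set of initial configurations (Theorem 5.3). Polarization can be made to oscillate too (Corollary 5.4).
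3. Consequently the critical strength has order $N^{-1/2}$. For the normalized $\ell_p$ distances, it stays bounded away from zero as $d$ grows exactly when $p\le2$ (Corollary 5.5).

The constant $C$ is large, and the graphs in (2) may have size exponential in $d$. We therefore also give a non-convergent society with seven agents and three issues, for the maximum norm and the original strength $\kappa=1$.

### Organization

Section 2 presents the model and Section 3 the small example. Section 4 treats convergence and Section 5 oscillation. Section 6 discusses related work and Section 7 concludes. The proofs are in the appendices.

## 2. The Model

### 2.1. Static Elements of the Model

We write $|v|_\infty=\max_k|v_k|$ and $\mathbf 1=(1,\dots,1)$. The static elements are:

- A finite set $\mathcal A$ of *agents* and a number $d\ge1$ of *issues*.
- A *belief configuration* $B:\mathcal A\to[0,1]^d$. The number $B_{i,k}$ is the confidence of agent $i$ in proposition $k$.
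- A *disagreement norm* $\|\cdot\|$ on $\mathbb R^d$, scaled so that $\max\{\|v\|:|v|_\infty\le1\}=1$.
- A *polarization measure* for each issue [ER94, AAK+23]. Divide $[0,1]$ into $J\ge2$ equal bins, each containing its left endpoint. The endpoints other than $0$ and $1$ are *borderline*. If $\pi_a$ is the fraction of agents whose belief on issue $k$ lies in bin $a$, then
$$\rho_k(B)=\sum_{a,a'}\pi_a^{1+\alpha}\pi_{a'}\,\frac{|a-a'|}{J},$$
where $\alpha\in(0,2)$ is fixed.

**Definition 2.1 (Effective Number of Issues).**
$$N=\min\Big\{\sum_k\omega_k\ :\ \|v\|^2\le\sum_k\omega_kv_k^2\ \text{ for all }v\in\mathbb R^d\Big\}.$$

Testing on the basis vectors shows that admissible weights $\omega_k$ are positive. The next proposition collects standard facts. Its first part is Pietsch's domination theorem for $\ell_\infty^d$ (see [DJT95]).

**Proposition 2.2.**

1. $N$ is the maximum of $\sum_t\|v_t\|^2$ over finite families $v_1,\dots,v_T$ with $\sum_tv_{t,k}^2\le1$ for all $k$. That is, $\sqrt N$ is the 2-summing norm of the identity $\ell_\infty^d\to(\mathbb R^d,\|\cdot\|)$. Moreover $1\le N\le d$.
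2. For the normalized $\ell_p$ norm $(\frac1d\sum_k|v_k|^p)^{1/p}$, $1\le p\le\infty$, we have $N=\max\{1,d^{1-2/p}\}$.
3. If $\|v\|$ is the mean of the $m$ largest values $|v_k|$, then $N=d/m$.
4. If $\|v\|=(\sum_r|a_r\cdot v|^p)^{1/p}$ for some vectors $a_r$ and $1\le p\le2$, then $N<3.2$.

### 2.2. Dynamic Elements of the Model

An *influence graph* is a map $\mathcal I:\mathcal A\times\mathcal A\to[0,1]$ with $\mathcal I_{i,i}=1$, where $\mathcal I_{j,i}$ is the influence of $j$ on $i$. Let $\mathcal A_i=\{j:\mathcal I_{j,i}>0\}$. For $j\ne i$, the *weight* that $i$ gives to $j$ is $w_{ij}=\mathcal I_{j,i}/|\mathcal A_i|$, and we put $w_{ii}=0$. Any weights with $w_{ij}\le1/|\mathcal A_i|$ arise in this way, so we describe graphs by their weights.

The *self-weight* of $i$ is $1-\sum_jw_{ij}$. It is at least $1/|\mathcal A_i|$. The graph is *$\sigma$-self-confident* if all self-weights are at least $\sigma$. An agent is *stubborn* if its self-weight is $1$. A *source component*, or closed group, is a strongly connected component that receives no outside influence.

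**Definition 2.3 (Confirmation-Bias Update).** For $\kappa\in[0,1]$, beliefs evolve by $B^{t+1}=\mu(B^t)$, where
$$\mu(B)_i=B_i+\sum_jw_{ij}\big(1-\kappa\|B_j-B_i\|\big)(B_j-B_i).\tag{1}$$

Each new belief is a convex combination of old beliefs. The case $d=\kappa=1$ is the update of [AAK+23], and $\kappa=0$ is DeGroot's update on each issue.

## 3. Running Example

**Example 3.1 (Three Parties).** Issue $k\in\mathbb Z/3$ is the proposition "party $k$ should govern". Let $\kappa=1$ and $\|\cdot\|=|\cdot|_\infty$, so that agents judge each other by their largest disagreement. All beliefs lie in the triangle $\Sigma$ spanned by the basis vectors $\mathbf e_1,\mathbf e_2,\mathbf e_3$.

There are three stubborn partisans with beliefs $\mathbf e_k$, a stubborn moderate with belief $\frac13\mathbf 1$, and three voters. For a parameter $\eta>0$, voter $k$ uses these weights:

| partisan $k$ | partisan $k+1$ | voter $k-1$ | moderate |
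|---|---|---|---|
| $\frac1{10}$ | $\frac1{10}+\frac{\eta}{18}$ | $\eta$ | $\frac{3\eta}{56}$ |

Voter $k$ is torn between parties $k$ and $k+1$. When voter $k-1$ leans toward party $k$, voter $k$ listens to her more and follows. This takes him away from voter $k+1$, who then listens to him less.

**Proposition 3.2.** For all sufficiently small $\eta>0$, the voters' beliefs fail to converge from a set of initial beliefs of positive measure in $\Sigma^3$.

This example relies on a strong bias and on radical agents. Section 5 shows that neither is needed when $N$ is large.

## 4. Belief and Polarization Convergence

Fix $\sigma\in(0,1)$ and put $L=2\sigma/(3-\sigma)$, so that $L<\sigma$. Let the initial beliefs lie in an axis-parallel cube $\Omega\subseteq[0,1]^d$ of side $\ell>0$. One can always take $\ell=1$. Assume that $\kappa\ell\sqrt N<L$.

Move the origin to the center of $\Omega$. Take optimal weights $\omega$ in Definition 2.1 and a number $c>0$ with $\kappa/L\le c<1/(\ell\sqrt N)$. Define a Euclidean norm by $|v|^2=c^2\sum_k\omega_kv_k^2$. Then
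$$\kappa\|v\|\le L|v|,\tag{2}$$
and $\Omega$ lies in the ball $\mathbb B=\{|x|\le r_0\}$, where $r_0=c\ell\sqrt N/2<\frac12$. By (2), the bias factors between points of $\mathbb B$ lie in $[1-L,1]$. So formula (1) also maps $\mathbb B^{\mathcal A}$ into itself.

Let $h(x)=\frac14-|x|^2$, and let $\mathsf d$ be the distance with length element $|dx|/h(x)$. This is the Poincaré model of hyperbolic space, and $\mathbb B$ is geodesically convex in it.

**Lemma 4.1 (Hyperbolic Bound).** In this setting, let the graph be $\sigma$-self-confident. For $B,B'\in\mathbb B^{\mathcal A}$ put $D_j=\mathsf d(B_j,B'_j)$ and $D=\max_jD_j$. Then, with $\chi=(1-L)^2(1-4r_0^2)$,
$$\mathsf d\big(\mu(B)_i,\mu(B')_i\big)\le D-\chi\sum_jw_{ij}(D-D_j)\qquad\text{for all }i.$$

The last term lets convergence spread from the source components along influence paths.

**Theorem 4.2 (Belief Convergence).** Let $0<\sigma<1$, let the graph be $\sigma$-self-confident, and let the initial beliefs lie in an axis-parallel cube $\Omega\subseteq[0,1]^d$ of side $\ell$. Suppose that
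$$\kappa\,\ell\sqrt N<\frac{2\sigma}{3-\sigma}.$$
Then each source component converges to a consensus. There is exactly one fixed point of $\mu$ in $\Omega^{\mathcal A}$ with these values on the source components, and $B^t$ converges to it.

If no limit belief on issue $k$ is borderline, it follows that $\rho_k(B^t)$ is eventually constant. In Example 3.1 we have $N=3$, and the self-weights exceed $\frac34$ for small $\eta$. So the same society always converges when $\kappa\le0.38$.

## 5. Conditions for Oscillating Polarization

Write $K=\sqrt N$ from now on.

### 5.1. Trees that Amplify

We first give the intuition for the maximum norm. Take a tree of depth $d$ in which each agent averages its children. At every node, some children lean slightly toward a direction $e$ and the others toward $-e$. A lean of size $1/\sqrt d$ per level keeps a typical leaf in a bounded range.

At level $t$, let the children leaning toward $e$ also differ from their parent by $\pm y$ on issue $t$. These differences cancel in the average, but they make the parent discount those children by about $\kappa|y|$. The parent therefore drifts toward $-e$ by about $\kappa|y|/\sqrt d$. Over $d$ levels the drifts add up to $\kappa\sqrt d\,|y|$, which can far exceed $|y|$.

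We now make this precise for every norm. Let $v_1,\dots,v_T$ attain the maximum in Proposition 2.2(1), and let $\mathcal T$ be the complete 4-ary tree of depth $T$. We use the following notation for a uniformly random descent to a leaf.

- $E_\nu$ is the expectation for the descent from node $\nu$, and $E=E_{\rm root}$.
- For a function $u$ on nodes, $\Delta u$ is its increment along one step. In $E_\nu\sum$, the sum runs over all steps of the descent.
- For a function $u$ on leaves, $\bar u_\nu=E_\nu u_{\rm leaf}$.

**Lemma 5.1 (Correlated Leaves).** There are functions $m$ and $s$ on the leaves, with values in $[-2,2]^d$ and $[-2,2]$, such that $Em=0$, $Es=0$ and
$$W:=E\sum\|\Delta\bar m\|\,\Delta\bar s\ \ge\ K/2.$$

For an $\mathbb R^d$-valued function $z$ on the leaves, define
$$\Lambda(z)=E\sum\|\Delta\bar z\|\,\Delta\bar s.$$
Then $\Lambda(ym)=|y|W$ for every real $y$. The next lemma says that a tree at rest computes $\Lambda$. It is stated in rescaled units, in which the bias has strength $\theta$.

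**Lemma 5.2 (Amplifier).** Let $A\ge1$, $R\ge48A$, $K\ge R^2$ and $\theta=A/(RK)$. Let $x:\mathcal T\to[-10R,10R]^d$ satisfy:

- $x=Rs\,e+z$ on the leaves, where $e$ is a fixed vector, $|e|_\infty\le2$ and $|z|_\infty\le6$;
- $\sum_{\rm children}(1-\theta\|\Delta x\|)\Delta x=0$ at each inner node.

Then
$$\big|x_{\rm root}-Ez+\theta R\,\Lambda(z)\,e\big|_\infty=O(1/R),$$
where the implied constant depends only on $A$.

Since $\theta RW\ge A/2$, the input $z=ym$ is amplified by a factor of order $A$, and the output direction $e$ can be chosen freely.

### 5.2. Perpetual Oscillation

Because $e$ is free, the outputs of such trees can supply the inputs of others. We use this to make a network follow a planar vector field with a limit cycle.

**Theorem 5.3 (Oscillation).** There is an absolute constant $C$ with the following property. Let $d$ and the disagreement norm be arbitrary, let $\kappa\in[0,1]$ satisfy $\kappa\sqrt N\ge C$, and let $\sigma\in(0,1)$ and $b\in[\frac13,\frac23]$. Then there are a $\sigma$-self-confident graph with $|\mathcal A_i|\le C$ for all $i$, an agent $o$, and a nonempty open set of initial configurations with beliefs in $[\frac14,\frac34]^d$, from each of which
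$$\liminf_{t\to\infty}B^t_{o,k}\le b-\frac1{C\kappa\sqrt N},\qquad\limsup_{t\to\infty}B^t_{o,k}\ge b+\frac1{C\kappa\sqrt N}$$
on every issue $k$.

**Corollary 5.4 (Recurring Polarization).** Let $\kappa\sqrt N\ge C$, $\sigma\in(0,1)$ and $\varepsilon>0$. There are a $\sigma$-self-confident graph with all $|\mathcal A_i|\le C$ and an initial configuration such that, on every issue $k$,
$$\liminf_{t\to\infty}\rho_k(B^t)\le\varepsilon,\qquad\limsup_{t\to\infty}\rho_k(B^t)\ge2^{-1-\alpha}/J-\varepsilon.$$

### 5.3. The Threshold

Let $\kappa^*_\sigma$ be the supremum of the $\kappa_0\in[0,1]$ such that, for every $\kappa\le\kappa_0$, beliefs converge on every $\sigma$-self-confident graph from every initial configuration.

**Corollary 5.5 (Critical Strength).** For every $d$, every disagreement norm and every $\sigma\in(0,1)$,
$$\frac{2\sigma}{3-\sigma}\cdot\frac1{\sqrt N}\ \le\ \kappa^*_\sigma\ \le\ \frac C{\sqrt N}.$$
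For fixed $\sigma$, the critical strength thus has order $\min\{1,d^{1/p-1/2}\}$ for the normalized $\ell_p$ norm, and order $\sqrt{m/d}$ for the mean of the $m$ largest disagreements.

The same dividing line appears at the original strength.

**Corollary 5.6.** Let $\kappa=1$, fix $0<\varepsilon\le\frac14$, and use the normalized $\ell_p$ norm. Beliefs converge for every $d$, every $(1-\varepsilon)$-self-confident graph and all initial beliefs in $[\varepsilon,1-\varepsilon]^d$ if and only if $p\le2$.

## 6. Related Work

### 6.1. Comparison to DeGroot's model and its biased variants

In DeGroot's model the issues evolve independently, and positive self-weights guarantee convergence on every graph. For fixed $\sigma$, Corollary 5.5 says that this guarantee survives a small bias, uniformly over a family of norms, exactly when $N$ is bounded on that family.

For scalar beliefs and continuous receptive-resistant biases, Alvim et al. [AdSKV24] prove that a society reaches consensus exactly when its source components reach a common value. Paz et al. [PKR+26] extend this kind of characterization to changing influence. Neither result describes what happens when the sources disagree. Cerreia-Vioglio et al. [CVCL24] study long-run behavior under monotone, translation-invariant updates. Update (1) is in general not monotone in the coordinatewise order. Convergence results for cut-balanced systems [HT13] require influence to be returned, which excludes influential stubborn agents.

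The closest multi-issue work is by Abedinzadeh and Akyol [AA26]. Their agents are anchored to innate opinions and are biased only toward external sources. They give a sufficient condition for contraction that relies on the anchoring. In our model the bias acts on every edge, there is no anchoring, and the sufficient condition is matched by counterexamples for every norm.

### 6.2. Other related work

**Oscillating opinions.** Sustained oscillation is known for signed multi-topic networks [BFL22], for influence systems whose graphs switch with the state [Cha12], and for bounded confidence with opinion-dependent cut-offs [Luo26]. In Theorem 5.3 the graph is fixed and every interaction is attractive. All agents share one Lipschitz bias, which can be as weak as we like if $N$ is large. Example 3.1 resembles the cyclic competition studied by May and Leonard [ML75].

**Techniques.** Dividing a distance by a concave function of position is an idea from uniqueness proofs for harmonic maps [JK79]. The bounded complex products in Lemma 5.1 are Riesz products (see [Ble01]). The energy estimate in Lemma 5.2 is modeled on change-of-measure arguments for BMO martingales [Kaz94].

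## 7. Conclusions and Future Work

For graphs with self-weights bounded below, the effective number of issues determines how much confirmation bias is compatible with convergence on all of them. Agents who average their disagreements tolerate a bias of constant strength, however many issues they discuss. For agents who focus on their largest disagreements, the tolerable strength tends to zero.

Our general theorems leave the range $2\sigma/(3-\sigma)\le\kappa\sqrt N<C$ undecided, and they do not give the sharp dependence on $\sigma$ as $\sigma\to0$. The oscillating graphs are designed ones, with widely separated weights. It would be interesting to know whether small or random networks oscillate at strengths of the same order.

## Appendix A. The Effective Number of Issues

**Proof of Proposition 2.2.** (1) Summing the inequality of Definition 2.1 over a family gives $\sum_t\|v_t\|^2\le N$.

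For the converse, let $S$ be the convex hull of the compact set $\{(v_k^2)_k:\|v\|=1\}$. For a probability vector $\pi$, the weights $N'\pi$ are admissible exactly when $\min_{u\in S}\pi\cdot u\ge1/N'$. By the minimax theorem,
$$\frac1N=\max_\pi\min_{u\in S}\pi\cdot u=\min_{u\in S}\max_ku_k.$$
Write a minimizer as a convex combination $\sum_{t\le T}\lambda_t(\hat v_{t,k}^2)_k$ with $\|\hat v_t\|=1$ and $T\le d+1$. Then the vectors $v_t=\sqrt{N\lambda_t}\,\hat v_t$ attain the maximum.

Since $\|v\|^2\le|v|_\infty^2\le\sum_kv_k^2$, we have $N\le d$. A vector with $|v|_\infty\le1$ and $\|v\|=1$ shows that $N\ge1$.

(2) For $p\le2$ the weights $\omega_k=1/d$ are admissible. For $p\ge2$ the weights $\omega_k=d^{-2/p}$ are admissible, and the basis vectors show that no weight can be smaller.

(3) The weights $1/m$ are admissible by Cauchy–Schwarz. Indicator vectors of $m$ issues show that any $m$ admissible weights sum to at least $1$, so $N\ge d/m$.

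(4) By Grothendieck's theorem, an operator from $\ell_\infty^d$ to $\ell_p^n$, $1\le p\le2$, has 2-summing norm at most $K_G$ times its norm, where $K_G<1.783$ [DJT95, Theorem 3.7]. Apply this to $v\mapsto(a_r\cdot v)_r$, which has norm one. ∎

## Appendix B. Proofs

### B.1. Proof of Proposition 3.2

For $p,q\in\Sigma$ the three coordinates of $p-q$ sum to zero. Hence the bias factor is $1-|p-q|_\infty=\sum_k\min\{p_k,q_k\}$. Toward partisan $k$ it equals $p_k$.

Describe the belief $p$ of voter $k$ by $z_k=p_k/(p_k+p_{k+1})$ and $\epsilon_k=p_{k-1}$. When $\eta=0$, the update multiplies both $p_k$ and $p_{k+1}$ by $1+\epsilon_k/10$. So for $\epsilon_k\le\frac12$ the update has the form
$$z'=z+\eta\,G(z,\epsilon,\eta),\qquad\epsilon_k'=\epsilon_k\big(1-\tfrac1{10}(1-\epsilon_k)\big)+O(\eta),$$
with $G$ continuous. Substitution gives $G_k(z,0,0)=z_k(1-z_k)\,g(z_{k-1},z_k)$, where
$$g(y,z)=-\frac1{18}+(1-y)\min\Big\{1,\frac{1-y}z\Big\}+\frac3{56}\psi(z),$$
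$$\psi(z)=\frac13\Big(\min\{z,\tfrac13\}+\min\{1-z,\tfrac13\}\Big)\Big(\frac1z-\frac1{1-z}\Big).$$
We have $\psi(1-z)=-\psi(z)$. On $(0,\frac13]$, $\psi$ equals $\frac13(1+\frac1{3z})\frac{1-2z}{1-z}$, and on $[\frac13,\frac23]$ it equals $\frac29(\frac1z-\frac1{1-z})$. Thus $\psi$ decreases strictly from $+\infty$ to $-\infty$. Also $\psi(\frac34)=-\frac{14}{27}$ and $\psi'(\frac34)=-\frac{208}{81}$.

*An invariant region.* Choose a small $\delta>0$ such that $g>0$ for $z\le2\delta$ and $g<0$ for $z\ge1-2\delta$. Let
$$U=\{\delta\le z_k\le1-\delta,\ 0\le\epsilon_k\le\epsilon_0\text{ for all }k\}.$$
For small $\epsilon_0$, and then small $\eta$, the functions $G_k$ keep these signs on $U$, and $|\eta G_k|\le\delta$ and $\epsilon_k'\le\epsilon_0$ there. So $U$ is forward invariant.

*Its fixed points are unstable.* The equation $g(y,z)=0$ defines $z$ as a nonincreasing function of $y$. The third iterate of this function is nonincreasing, so it has at most one fixed point. Since $g(\frac34,\frac34)=0$, the only zero of $G(\cdot,0,0)$ in $(0,1)^3$ is $z^*=\frac34\mathbf 1$. A fixed point in $U$ has $\epsilon=O(\eta)$ and $G=0$. Hence all fixed points in $U$ approach $(z^*,0)$ as $\eta\to0$.

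Near $(z^*,0)$ each bias factor is an affine function of the beliefs, so the update is smooth there. At $(\frac34,\frac34)$ we have $\partial_yg=-\frac23$ and $\partial_zg=-\frac19-\frac{26}{189}$. The circulant matrix $M=\partial_zG(z^*,0,0)$ therefore has a pair of eigenvalues with real part
$$\frac3{16}\Big(\frac13-\frac19-\frac{26}{189}\Big)=\frac1{63}>0.$$
At a fixed point, the Jacobian of the update is
$$\mathcal J=\begin{pmatrix}I+\eta M+o(\eta)&O(\eta)\\O(\eta)&\frac9{10}I+o(1)\end{pmatrix}.$$
So $\eta^{-3}\det(\mathcal J-(1+\eta\lambda)I)\to-10^{-3}\det(M-\lambda I)$, locally uniformly in $\lambda$. For small $\eta$, every fixed point in $U$ thus has an eigenvalue of modulus greater than one.

*Conclusion.* The map $v\mapsto(1-\|v\|)v$ is 1-Lipschitz on the unit ball. Indeed, if $\|v'\|\le\|v\|$, its values at $v$ and $v'$ differ by at most $(1-\|v\|+\|v'\|)\|v-v'\|$. Each voter's weights sum to less than $\frac14$. Hence the update is the identity plus a $\frac12$-Lipschitz map. It is therefore bi-Lipschitz, and preimages of null sets are null.

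By the center-stable manifold theorem [Shu87, Theorem III.7], each fixed point in $U$ has a neighborhood such that the points whose orbits stay in it lie on a submanifold of positive codimension. Finitely many of these neighborhoods cover the fixed points in $U$. A convergent orbit in $U$ must eventually enter one of the corresponding null sets. So almost no orbit starting in $U$ converges. ∎

### B.2. Proof of Lemma 4.1

In this subsection, $|\cdot|$ and the dot product refer to the Euclidean structure of Section 4.

**Lemma B.1.** Let $|x|,|z|\le\frac12$, and put $r=|z-x|$, $G=h(x)$, $H=h(z)$. Let $|e|=1$, $|\zeta|\le H$ and $q=H-e\cdot\zeta$. Then $G\le1-r$ and
$$r\,|\zeta-Ge|\le(1-r)(q+r^2).$$

*Proof.* First, $1-r\ge\frac12-|x|\ge G$. Next, $|\zeta-Ge|^2\le(H-G)^2+2Gq$, and $r^2(r^2+2q)\le(q+r^2)^2$. So it suffices to prove
$$(H-G)^2+2Gq\le(1-r)^2(r^2+2q)\qquad(0\le q\le2H).\tag{3}$$

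Since $|z|\ge\big||x|-r\big|$, we have $H-G=|x|^2-|z|^2\le r(2|x|-r)\le r(1-r)$. The same bound holds for $G-H$. This proves (3) for $q=0$. If $r\le\frac12$, then $G\le\frac14\le(1-r)^2$, and (3) follows for all $q$.

Now let $b=1-r<\frac12$. Both sides of (3) are affine in $q$, so only $q=2H$ remains. Put $a'=\frac12-|z|$ and $a=b-a'$. Then $H=a'(1-a')$. Also $\frac12-|x|\le a\le b$, so $G\le a(1-a)$. Hence $G+H\le br+2aa'$. Using $a,a'\le b$ and $r+a=1-a'$,
$$(G+H)^2\le b^2r^2+4aa'(br+aa')\le b^2r^2+4b^2a'(r+a)=b^2(r^2+4H).$$
This is (3) for $q=2H$. ∎

We now prove Lemma 4.1. Assume $D>0$ and put $\tau=1-\sigma$, so that $L(1+\tau/2)=\sigma$.

Join $B_j$ to $B'_j$ by a geodesic $x_j(\cdot)$ in $\mathbb B$, parametrized on $[0,D]$ with constant hyperbolic speed $D_j/D$. Fix $i$, and write
$$w_j=w_{ij},\quad v_j=x_j-x_i,\quad r_j=|v_j|,\quad\beta_j=1-\kappa\|v_j\|,\quad G=h(x_i),\quad H_j=h(x_j).$$
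Thus $|\dot x_i|\le G$ and $|\dot x_j|=H_jD_j/D$. The updated belief is $x'=x_i+f$, where $f=\sum_jw_j\beta_jv_j$. It is a Lipschitz path. By (2), $\beta_j\ge1-Lr_j$, and $|\dot\beta_j|\le L|\dot x_j-\dot x_i|$ almost everywhere.

At a point where all $\beta_j$ are differentiable, choose a unit vector $e$ with $e\cdot\dot x'=|\dot x'|$. Put
$$q_0=G-e\cdot\dot x_i\ge0,\qquad q_j=H_j-e\cdot\dot x_j\ge H_j(1-D_j/D).$$
Differentiating $x'$ gives
$$|\dot x'|\le G-q_0+\sum_jw_j\Big[\beta_j(H_j-G-q_j+q_0)+Lr_j|\dot x_j-\dot x_i|\Big].$$
On the other hand, $-2x_i\cdot v_j=H_j-G+r_j^2$, and $|f|^2\le\tau\sum_jw_j\beta_jr_j^2$ by Cauchy–Schwarz. Therefore
$$h(x')=G-2x_i\cdot f-|f|^2\ge G+\sum_jw_j\beta_j(H_j-G+\sigma r_j^2).$$
Subtracting, and using $1-\sum_jw_j\beta_j\ge\sigma$,
$$h(x')-|\dot x'|\ge\sigma q_0+\sum_jw_j\Big[\beta_j(q_j+\sigma r_j^2)-Lr_j|\dot x_j-\dot x_i|\Big].\tag{4}$$

By Lemma B.1, $G\le1-r_j\le\beta_j$. Hence $|\dot x_i-Ge|^2\le2Gq_0\le2\beta_jq_0$. The triangle inequality, Lemma B.1 and the AM–GM inequality now give
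$$r_j|\dot x_j-\dot x_i|\le\beta_j(q_j+r_j^2)+r_j\sqrt{2\beta_jq_0}\le\beta_jq_j+\Big(1+\frac\tau2\Big)\beta_jr_j^2+\frac{q_0}\tau.$$
Insert this in (4). The terms in $r_j^2$ cancel, and $\sum_jw_j\le\tau$, so
$$h(x')-|\dot x'|\ge(\sigma-L)q_0+(1-L)\sum_jw_j\beta_jq_j\ge(1-L)^2\sum_jw_jH_j(1-D_j/D).$$
Finally $H_j/h(x')\ge1-4r_0^2$. The hyperbolic speed of $x'$ is thus at most $1-\chi\sum_jw_j(1-D_j/D)$. Integrating over $[0,D]$ proves the lemma. ∎

### B.3. Proof of Theorem 4.2

Let $S$ be a source component. Each new belief in $S$ is a convex combination of old beliefs in $S$. Since the bias factors are at least $1-L$, the coefficients on the agent itself and on its neighbors are at least some $\epsilon>0$, independent of time. A product of $|S|$ consecutive coefficient matrices has all entries at least $\epsilon^{|S|}$. On each issue, the nested intervals spanned by the beliefs in $S$ therefore shrink to a point.

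The configurations in $\Omega^{\mathcal A}$ with these consensus values on the source components form a compact convex set, which $\mu$ maps into itself. By Brouwer's theorem it contains a fixed point $B^*$.

Let $D_i=\limsup_t\mathsf d(B_i^t,B_i^*)$ and $D=\max_iD_i$. Lemma 4.1 gives
$$D_i\le(1-\chi w_{ij})D+\chi w_{ij}D_j\qquad\text{for all }i,j.$$
So $D_i=D$ implies $D_j=D$ whenever $w_{ij}>0$. Following influence backward leads to an agent $j$ in a source component, where $D_j=0$. Hence $D=0$ and $B^t\to B^*$. The argument applies to any fixed point in that set, so there is only one. ∎

### B.4. Proof of Lemma 5.1

Put $a_t=\|v_t\|/K$, so that $\sum_ta_t^2=1$. Encode step $t$ of the descent by two independent uniform signs $\epsilon_t,\epsilon_t'$. Define
$$S_t=\prod_{r\le t}(1+\mathrm i\,\epsilon_ra_r),\qquad P_{t,k}=\prod_{r\le t}(1+\mathrm i\,\xi_rv_{r,k}),$$
where $\xi_r=\epsilon_r'$ if $\epsilon_r\operatorname{Re}S_{r-1}>0$, and $\xi_r=0$ otherwise. These are martingales that start at $1$ and have modulus at most $\exp(1/2)<2$. Let $s=\operatorname{Im}S_T$ and $m_k=\operatorname{Im}P_{T,k}$. Both have mean zero.

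At step $t$,
$$\Delta\bar s=\epsilon_ta_t\operatorname{Re}S_{t-1},\qquad\Delta\bar m_k=\xi_tv_{t,k}\operatorname{Re}P_{t-1,k}.$$
By the choice of $\xi_t$,
$$\|\Delta\bar m\|\,\Delta\bar s=(\Delta\bar s)^+\,\big\|(v_{t,k}\operatorname{Re}P_{t-1,k})_k\big\|.$$
Condition on all the signs $\epsilon_r$. The $\xi_r$ are then independent and centered, so $P_{t-1,k}$ has conditional mean $1$. By Jensen's inequality, the last norm has conditional mean at least $\|v_t\|$. Moreover,
$$E(\Delta\bar s)^+=\tfrac12a_tE|\operatorname{Re}S_{t-1}|\ge\tfrac12a_t.$$
Hence $W\ge\frac12\sum_ta_t\|v_t\|=K/2$. ∎

### B.5. Proof of Lemma 5.2

For a real function $u$ on nodes, define the seminorm
$$Q(u)=\max_\nu\Big(E_\nu\sum(\Delta u)^2\Big)^{1/2}.$$
For a vector-valued function, use $\|\Delta u\|^2$ in place of $(\Delta u)^2$. Definition 2.1 gives
$$Q(z)\le K\max_kQ(z_k).\tag{5}$$
Telescoping $u^2$ along the descent gives
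$$E_\nu\sum(\Delta u)^2=E_\nu u_{\rm leaf}^2-u_\nu^2-2E_\nu\sum u\,\Delta u,\tag{6}$$
where a factor multiplying an increment is evaluated at the parent. In particular $Q(\bar u)\le\max|u|$. By Cauchy–Schwarz and (5),
$$|\Lambda(z)-\Lambda(z')|\le Q(\bar z-\bar z')\,Q(\bar s)\le2K\max|z-z'|_\infty.\tag{7}$$

*Biased averages.* Since $\theta\|\Delta x\|\le20A/K<1$, the value of $x$ at an inner node is the average of its values at the children, with positive weights proportional to $1-\theta\|\Delta x\|$. Extend $s$ and $z$ from the leaves by these same weighted averages, and call the extensions $\tilde s$ and $\tilde z$. Then
$$x=R\tilde s\,e+\tilde z,\qquad|\tilde s|\le2,\qquad|\tilde z|_\infty\le6.$$

Let $u$ be $\tilde s$ or a coordinate of $\tilde z$. At each inner node,
$$\sum_{\rm children}\Delta u=\theta\sum_{\rm children}\|\Delta x\|\,\Delta u.\tag{8}$$
Put $g=\theta Q(x)$. By (8) and Cauchy–Schwarz, every real function $y$ on nodes satisfies
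$$\Big|E_\nu\sum y\,\Delta u\Big|\le g\,Q(u)\max|y|.\tag{9}$$

*The energy is bounded.* By (6) and (9), $Q(u)^2\le36+12gQ(u)$. So $Q(u)\le6+12g$. By (5),
$$g\le\theta(2R+K)(6+12g)\le\frac{2A}R(6+12g).$$
As $R\ge48A$, this gives $g\le24A/R\le\frac12$, and so $Q(u)\le12$.

*Biased and unbiased averages are close.* Let $y=u-\bar u$. Then $y_\nu=-E_\nu\sum\Delta u$, so $|y|\le12g$ by (9). The function $y$ vanishes on the leaves, and $E_\nu\sum y\,\Delta\bar u=0$. Hence (6) and (9) give $Q(y)^2\le2(12g)^2$. Using (5) and $R\le K/R$, we obtain
$$|\tilde z_{\rm root}-Ez|_\infty=O(1/R),\qquad Q(\tilde s-\bar s)=O(1/R),$$
$$Q(x-\bar z)\le2R\,Q(\tilde s)+Q(\tilde z-\bar z)=O(K/R).$$

*The drift.* Since $Es=0$, equation (8) gives $\tilde s_{\rm root}=-\theta E\sum\|\Delta x\|\Delta\tilde s$. Since $Q(\bar z)\le6K$,
$$\Big|E\sum\|\Delta x\|\Delta\tilde s-\Lambda(z)\Big|\le Q(x-\bar z)Q(\tilde s)+Q(\bar z)Q(\tilde s-\bar s)=O(K/R).$$
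Multiplying by $\theta R=A/K$ yields $R\tilde s_{\rm root}=-\theta R\Lambda(z)+O(1/R)$. The lemma now follows from $x_{\rm root}=R\tilde s_{\rm root}\,e+\tilde z_{\rm root}$. ∎

### B.6. Proof of Theorem 5.3

**Step 1: a planar oscillator.** On the annulus $\mathcal R=\{y\in\mathbb R^2:\frac12\le|y|_2\le\frac32\}$, let
$$f(y)=(1-|y|_2^2)\,y+(-y_2,y_1).$$
Its radial component is $\frac38$ on the inner circle and $-\frac{15}8$ on the outer one. Its tangential component is at least $\frac12$. Hence, for all small $\gamma>0$, any step
$$y\mapsto y+\gamma(f(y)+\xi),\qquad|\xi|_2\le\tfrac14,\tag{10}$$
keeps $y$ in $\mathcal R$ and advances its polar angle by an amount between $\gamma/10$ and $1/10$. Along any infinite sequence of such steps, $y_1\ge0.49$ infinitely often and $y_1\le-0.49$ infinitely often.

For any continuous non-polynomial $\varphi$, linear combinations of the functions $\varphi(a\cdot y+a_0)$ approximate every continuous function uniformly on compact sets [LLPS93]. Take $\varphi=|\cdot|$. We obtain $n$, vectors $a_r\in\mathbb R^2$ and numbers $a_{r0},c_{pr}$ such that
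$$\Big|\,y_p+f_p(y)-\frac1n\sum_{r=1}^nc_{pr}\,|a_r\cdot y+a_{r0}|\,\Big|\le\frac1{16}\qquad(y\in\mathcal R,\ p=1,2).\tag{11}$$
By homogeneity we may assume $|a_r|_1\le\frac12$ and $|a_{r0}|\le1$. Put $A=\max\{1,2\max|c_{pr}|\}$. All these quantities are absolute constants.

**Step 2: the graph.** Let $R\ge48A$ be a large absolute constant, fixed in Step 3, and assume $K\ge R^2$. We work with beliefs in the box $[-10R,10R]^d$ and with strength $\theta=A/(RK)$, and we rescale in Step 6. The bias factors are positive, so the box is invariant.

Let $\tau=\min\{1-\sigma,\frac15\}$, and let $0<\gamma\le\tau$ be fixed in Step 4. Let $\mathcal M$ consist of $\mathbf 1$ and the vectors $\pm m_\nu$ for the leaves $\nu$. The agents are as follows.

- For $p\in\{1,2\}$ and $e\in\mathcal M$ there is a *memory agent*, with belief $Y_{p,e}$. Its role is to hold the value $y_pe$.
- For each $(p,e)$ and each $r\le n$ there is a copy of $\mathcal T$, whose nodes are *tree agents*. Memory agent $(p,e)$ gives weight $\gamma/n$ to the root of each of its $n$ copies. Each inner node gives weight $\tau/4$ to each child.
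- Leaf $\nu$ of copy $(p,e,r)$ gives weight $\tau|a_{rq}|$ to memory agent $(q,\pm m_\nu)$, for $q=1,2$, where the sign is that of $a_{rq}$. It also gives weight $\tau(1-|a_r|_1)$ to its own stubborn agent, whose *nominal belief* is
$$\frac{Rs_\nu e'+a_{r0}m_\nu}{1-|a_r|_1},\qquad\text{where }e'=-\frac{c_{pr}}{\theta RW}\,e.$$

Since $\theta RW\ge A/2\ge|c_{pr}|$, we have $|e'|_\infty\le2$. The nominal beliefs thus lie in $[-9R,9R]^d$. All weights satisfy $w_{ij}\le1/|\mathcal A_i|$. The graph is $\sigma$-self-confident, and $|\mathcal A_i|\le\max\{5,n+1\}$.

**Step 3: what the memory agents hear.** For a configuration in the box and a point $y\in\mathcal R$, let
$$\operatorname{dev}=\max_{p,e}|Y_{p,e}-y_pe|_\infty,$$
and suppose that $\operatorname{dev}\le1$. With the same signs as in Step 2, define
$$z^r_\nu=\sum_q|a_{rq}|\,Y_{q,\pm m_\nu}+a_{r0}m_\nu,\qquad\Phi_p=\frac1n\sum_rc_{pr}\frac{\Lambda(z^r)}W.$$
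The number $\Phi_p$ does not depend on $e$. This is what will keep the memory agents consistent with a single point $y$.

We have $|z^r_\nu-(a_r\cdot y+a_{r0})m_\nu|_\infty\le\operatorname{dev}/2$. Therefore $|z^r|_\infty\le4$ and $|Ez^r|_\infty\le\operatorname{dev}/2$. By (7), (11) and $W\ge K/2$,
$$|\Phi_p-y_p-f_p(y)|\le\tfrac1{16}+A\operatorname{dev}.\tag{12}$$

Write the one-step displacement of memory agent $(p,e)$ as $\gamma V_{p,e}$. The function $V_{p,e}$ of the configuration does not depend on $\gamma$.

Suppose for now that the stubborn agents have their nominal beliefs and that every tree agent has zero displacement. For a difference $v$ of two points of the box, $\theta\|v\|\,|v|_\infty\le400\theta R^2=O(1/R)$. So leaf $\nu$ of copy $(p,e,r)$ has belief $Rs_\nu e'+z^r_\nu+O(1/R)$. For large $R$, Lemma 5.2 applies. Together with (7), it shows that the root of this copy has belief
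$$Ez^r+c_{pr}\frac{\Lambda(z^r)}W\,e+O(1/R).$$
Also $V_{p,e}+Y_{p,e}$ is the mean of the $n$ root beliefs, up to $O(1/R)$. Hence, for an absolute constant $C_1>0$,
$$|V_{p,e}+Y_{p,e}-\Phi_pe|_\infty\le\operatorname{dev}/2+C_1/R.$$
Fix $R$ large enough for the above and for $\varepsilon:=4C_1/R\le1/(16A)$. If $\operatorname{dev}\le\varepsilon$, the last bound is at most $3\varepsilon/4$.

By compactness and continuity there is $\iota>0$, independent of $\gamma$, such that
$$|V_{p,e}+Y_{p,e}-\Phi_pe|_\infty\le\varepsilon\qquad\text{for all }p,e\tag{13}$$
whenever the following hold:

- the configuration is in the box, $y\in\mathcal R$ and $\operatorname{dev}\le\varepsilon$;
- each stubborn belief is within $\iota$ of its nominal value;
- each tree agent's displacement has norm at most $\iota$.

**Step 4: the trees stay almost at rest.** Let $u_i^t$ be the displacement of agent $i$ at time $t$. Memory and stubborn agents satisfy $\|u_i^t\|\le20R\gamma$.

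On $\{\|v\|\le20R\}$, the map $v\mapsto\theta\|v\|v$ has Lipschitz constant at most $40R\theta\le\frac12$. The weights of a tree agent $i$ sum to $\tau$. Subtracting its displacements at consecutive times gives
$$\|u_i^{t+1}\|\le\Big(1-\frac\tau2\Big)\|u_i^t\|+\frac{3\tau}2\max_{j:\,w_{ij}>0}\|u_j^t\|.$$
Suppose that all tree agents start with $\|u_i^0\|\le60R\gamma$. By induction on the height and on $t$, a tree agent at height $k$ above the leaves has $\|u_i^t\|\le3^{k+1}\cdot20R\gamma$ for all $t$. Fix $\gamma$ small enough for Step 1 and for $3^{T+1}\cdot20R\gamma\le\iota$.

**Step 5: the trajectory.** Let $y^0=(1,0)$ and $Y_{p,e}=y_p^0e$, and give the stubborn agents their nominal beliefs. Going from the leaves to the roots, give each tree agent a belief with zero displacement in the convex hull of the beliefs it listens to. Such a belief exists by Brouwer's theorem.

All configurations in some open neighborhood of this one lie in the box, have $\operatorname{dev}\le\varepsilon$ relative to $y^0$, have stubborn beliefs within $\iota$ of nominal, and meet the initial condition of Step 4. Start from any of them, and define
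$$y^{t+1}=(1-\gamma)y^t+\gamma\,\Phi^t,$$
where $\Phi^t=(\Phi_1,\Phi_2)$ is computed from the configuration at time $t$.

We claim that $y^t\in\mathcal R$ and $\operatorname{dev}\le\varepsilon$ at all times. Suppose this holds at time $t$. By Step 4, (13) applies. The identity
$$Y^{t+1}_{p,e}-y_p^{t+1}e=(1-\gamma)\big(Y^t_{p,e}-y^t_pe\big)+\gamma\big(V^t_{p,e}+Y^t_{p,e}-\Phi^t_pe\big)$$
then gives $\operatorname{dev}\le\varepsilon$ at time $t+1$. By (12), the step from $y^t$ to $y^{t+1}$ has the form (10) with $|\xi|_2\le\sqrt2/8$. So $y^{t+1}\in\mathcal R$, and the claim follows.

Let $o$ be memory agent $(1,\mathbf 1)$. Each coordinate of its belief stays within $\varepsilon\le\frac1{16}$ of $y_1^t$. By Step 1, each coordinate is at least $\frac14$ infinitely often and at most $-\frac14$ infinitely often.

**Step 6: rescaling.** Let $C=\max\{R^2,120A,n+1\}$. If $\kappa K\ge C$, then $K\ge R^2$ because $\kappa\le1$, so the construction applies.

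Map each belief $x$ to $b\mathbf 1+\lambda x$, where $\lambda=\theta/\kappa=A/(R\kappa K)$. This turns trajectories of strength $\theta$ into trajectories of (1) with strength $\kappa$. Since $10R\lambda\le\frac1{12}$, the new beliefs lie in $[\frac14,\frac34]^d$. Finally $\lambda/4\ge1/(C\kappa K)$, which gives the stated amplitude. ∎

### B.7. Proofs of the Corollaries

**Corollary 5.4.** Apply Theorem 5.3 with the borderline value $b=\lfloor J/2\rfloor/J$. Choose $\gamma$ so small that $o$ moves by less than $1/J$ per step on each issue. On each issue, $o$ crosses $b$ infinitely often in both directions. So it visits each of the two bins adjacent to $b$ infinitely often.

Add $n'$ agents that have the same initial belief and weights as $o$ and influence nobody else. They follow the trajectory of $o$. Add also $n'$ stubborn agents with belief $b\mathbf 1$ who influence nobody else.

As $n'\to\infty$, the original agents become a vanishing fraction of the society. At the times when $o$ is in the upper adjacent bin, $\rho_k$ tends to $0$. At the times when $o$ is in the lower one, $\rho_k$ tends to $2^{-1-\alpha}/J$. Both limits are uniform over these times, so a large $n'$ suffices. ∎

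**Corollary 5.5.** The lower bound is Theorem 4.2 with $\ell=1$. The upper bound is trivial if $C/\sqrt N>1$, and otherwise follows from Theorem 5.3. The examples follow from Proposition 2.2. ∎

**Corollary 5.6.** If $p\le2$, then $N=1$. Theorem 4.2 applies with $\ell=1-2\varepsilon$ and $\sigma=1-\varepsilon$, because $1-2\varepsilon<(2-2\varepsilon)/(2+\varepsilon)$. If $p>2$, then $\sqrt N=d^{1/2-1/p}\ge C$ for large $d$. Theorem 5.3 then gives a non-convergent trajectory with beliefs in $[\frac14,\frac34]^d\subseteq[\varepsilon,1-\varepsilon]^d$. ∎
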